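# Variable selection without tuning: the singularity needed by a fixed penalty or random-effect distribution

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62J07, 62F12, 62F15

*Keywords:* Iterative weighted least squares; Oracle property; Random-effect models; Shrinkage priors; Unbounded penalty

## Abstract

We ask when a penalty $p$, or a random-effect distribution, that does not depend on the sample size has the oracle property. For the estimator computed by iterative weighted least squares from the unpenalized fit, the condition is $tp'(t)\to\infty$ as $t\downarrow0$. In fixed dimension it is sufficient in every model with a tight likelihood ratio and shrinking likelihood regions, whatever the rates of convergence. It is necessary in normal regression for penalties concave in $t^2$, and no penalty derived from a proper density satisfies it. For the posterior under independent, symmetric unimodal random effects, we obtain a necessary and sufficient condition in normal regression with known variance, a well-conditioned design, fixed nonzero coefficients and a possibly growing number of null predictors. Continuous distributions can satisfy it, but only for about $\log n$ null predictors; an integral test gives the boundary. Estimating a common scale by marginal likelihood, or by a standard hyperprior, does not give an oracle posterior in any dimension for the horseshoe or for the normal–gamma model with fixed shape, when both null and nonnull predictors are present.

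## 1. Introduction

Let the responses follow the linear model

$$y=X\beta^*+\varepsilon, \tag{1}$$

where $X$ is an $n\times d$ design matrix and some components of $\beta^*$ are zero. We take the error variance to be one. Variables are commonly selected by minimizing

$$\ell(\beta)+\sum_{j=1}^d p(|\beta_j|), \tag{2}$$

where $\ell$ is the negative log-likelihood, here $\|y-X\beta\|^2/2$. An estimator has the oracle property if it identifies the zero coefficients and estimates the others as well as if the zeros were known [6].

The usual oracle theorems let the penalty change with $n$ at a prescribed rate. This is so for SCAD [6], the adaptive LASSO [17], the generalized double Pareto mode [1], the broken adaptive ridge [4], and extensions to nonstandard models [16]. Such conditions are awkward when the penalty comes from a random-effect model, whose parameters describe a population.

Lee and Oh [12] argued that a singularity at the origin removes the difficulty. They derived an unbounded penalty from a normal–gamma model and stated an oracle theorem with its parameters held fixed; see [11] for a high-dimensional sequel. Their argument shows that some local minimizer is an oracle estimator. When $p(0)=-\infty$, however, zero is a local minimum in every coordinate, and existence does not tell us which minimizer is computed. The same question arises for the parameter-free logarithmic penalty of Figueiredo [7].

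There is a parallel question for the posterior distribution of the random effects. Poles at the origin motivate the horseshoe [2] and normal–gamma [9] priors, and stronger poles have been proposed [15], although their value is debated [5]. Oracle limits of the posterior are known for priors with point masses [3], and for continuous priors whose scale is sent to zero at a prescribed rate [13]. With an estimated scale, the horseshoe has near-minimax contraction rates for normal means [14]. Johnson and Rossell [10] showed that model selection with local slab densities breaks down beyond about $\sqrt n$ predictors. We know of no characterization of the fixed penalties or fixed distributions that have the oracle property.

In this paper we give both characterizations. Write $c(t)=tp'(t)$.

1. If $c(t)\to\infty$ at the origin, the iterative weighted least squares (IWLS) estimator is an oracle estimator in fixed dimension. Only tightness of the likelihood ratio and consistency of likelihood regions are needed. In (1), it is enough that the smallest eigenvalue of $X^TX$ diverges (Theorem 1 and Corollary 1).
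2. In normal regression with a regular design, this condition is necessary for penalties concave in $t^2$. Penalties from proper densities violate it. With one null predictor, the lower limit of the probability of deleting it is then at most $0.9545$ (Theorem 2).
3. For independent, symmetric unimodal random effects, a well-conditioned design and fixed nonzero coefficients, one explicit sequence decides whether the posterior has the oracle property (Theorem 3). A fixed continuous distribution can handle $\log n\log\log n$ null predictors, but none can handle $\log n(\log\log n)^2$ (Theorem 4).
4. If $p=-\log f$ has $c$ bounded below one near the origin and above one in the tails, estimating the scale of $f$ does not produce an oracle posterior. This follows from a bound that holds for all data and in every dimension (Theorem 5).

Thus a singularity can replace tuning, as Lee and Oh proposed. Their singularity is too weak, however, and the mode and the posterior need singularities of different kinds.

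Section 2 describes the estimators, and Section 3 gives exact calculations for orthogonal designs. Section 4 contains the main theorems, and Section 5 concludes. Two longer proofs are in the Appendix.

## 2. Fixed penalties and random-effect distributions

Let $S=\{j:\beta_j^*\ne0\}$ and let $N$ be its complement, with sizes $s$ and $m$. Denote the ordinary least squares (OLS) estimator by $b$, and the OLS estimator under $\beta_N=0$ by $\hat\beta^o$. The Euclidean norm is $\|\cdot\|$, and $\Phi$ is the standard normal distribution function.

Let $p$ be continuously differentiable on $(0,\infty)$, with $p'>0$. Define

$$c(t)=tp'(t),\qquad c_0=\liminf_{t\downarrow0}c(t),\qquad u(t)=t^2/c(t),\qquad u(0)=0.$$

IWLS starts from a minimizer $\beta^{(0)}$ of $\ell$ and sets

$$\beta^{(k+1)}\in\arg\min_\beta\{\ell(\beta)+q_k(\beta)\},\qquad q_k(\beta)=\sum_j\frac{\beta_j^2}{2u(|\beta_j^{(k)}|)}. \tag{3}$$

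A coordinate with $u=0$ is held at zero. The estimator $\hat\beta$ is any limit point of the iterates. For model (1), this is the algorithm of [12] without its small numerical perturbation.

We say that $\hat\beta$ has the *oracle property* if

$$P(\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta^*)\to1,\qquad \ell(\hat\beta)-\inf_{\beta_N=0}\ell(\beta)\to0\ \text{ in probability}. \tag{4}$$

In model (1) this gives $\|X(\hat\beta-\hat\beta^o)\|\to0$ in probability, so $\hat\beta_S$ inherits the standardized limit law of $\hat\beta^o_S$.

A random-effect model $\beta_j\mid U_j\sim N(0,U_j)$ yields a penalty in two ways. One takes $e^{-p}$ to be the marginal density of $\beta_j$. The other, the profile $h$-likelihood, maximizes the joint density of $(\beta_j,\log U_j)$ over $U_j$. In both cases $p$ is concave in $t^2$, which is equivalent to $u$ being nondecreasing.

The marginal penalty always has $c_0\le1$. The profile penalty also has $c_0\le1$ if $\log U_j$ has a bounded density. Indeed, $c_0>1$ implies $e^{-p(t)}\ge t^{-1-\delta}$ near zero for some $\delta>0$. This is not integrable, and it exceeds the bound $C/t$ satisfied by the profile.

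- **Example 1.** A penalty bounded at the origin, such as a fixed LASSO or bridge penalty, has $c_0=0$.
- **Example 2.** In the model of Lee and Oh, $U_j/\theta$ is gamma with mean one and variance $w\ge2$. The estimating equation for $U_j$ gives
$$c(t)\{c(t)-(1-2/w)\}=2t^2/(w\theta), \tag{5}$$
so $c(t)\to1-2/w$.
- **Example 3.** The penalty $p(t)=\log t$ has $c\equiv1$.
- **Example 4.** The penalties $-\log^2(1+1/t)$ and $-t^{-3}$ have $c_0=\infty$.

For the posterior we use the following condition.

**(D)** The errors are independent $N(0,1)$, the eigenvalues of $X^TX/n$ lie in $[1/K,K]$ for a constant $K$, the set $S$ and the vector $\beta_S^*$ are fixed, and $m=m_n\ge1$.

We say that the *posterior has the oracle property* if the following hold in probability:

- the posterior probability of $\{\sqrt n\|\beta_N\|>\delta\}$ tends to zero for every $\delta>0$;
- the total variation distance between the posterior of $\beta_S$ and $N(\hat\beta^o_S,(X_S^TX_S)^{-1})$ tends to zero.

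## 3. Exact calculations for orthogonal designs

The following lemma describes IWLS in one coordinate. For constant $c$, the threshold appears in Frommlet and Nuel [8].

**Lemma 1.** *Let $u$ be nondecreasing, and put $T(v)=\inf_{t>0}\{t+vp'(t)\}$ for $v>0$. Suppose that*

$$t_{k+1}=z_k\frac{u(t_k)}{u(t_k)+v},$$

*where $t_0$ and all $z_k$ are nonnegative and lie in $[z^-,z^+]$.*

*(a) If $z^+<T(v)$, then $t_k\to0$. If $z^->T(v)$, then $\inf_kt_k>0$.*

*(b) If $v_n\to0$ and $v_{n+1}/v_n\to1$, then $\liminf_nT(v_n)/\sqrt{v_n}=2\sqrt{c_0}$. This is a limit if $c(t)\to c_0$.*

**Proof.** For $t_k>0$ we have $t_{k+1}/t_k=z_k/\{t_k+vp'(t_k)\}$, which gives the first claim. If $z^->T(v)$, choose $t>0$ with $t\{1+v/u(t)\}\le z^-$. Then $t_0\ge t$, and $t_k\ge t$ implies $t_{k+1}\ge t$.

For (b), write

$$T(v)/\sqrt v=\inf_{x>0}\{x+c(x\sqrt v)/x\}.$$

For any $M$, this is at least the smaller of $M$ and $2\{\inf_{t\le M\sqrt v}c(t)\}^{1/2}$. This proves the lower bound. Next take $t_i\to0$ with $c(t_i)\to c_0$. For each $x>0$ there are $n_i\to\infty$ with $t_i/\sqrt{v_{n_i}}\to x$, so the lower limit is at most $x+c_0/x$. If $c$ converges, the same bound holds for the upper limit. Minimizing over $x$ completes the proof. $\square$

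Suppose that $X^TX=nI$ and the errors are standard normal. Each $|\beta_j^{(k)}|$ follows the recursion with $t_0=z_k=|b_j|$ and $v=1/n$. Hence

$$P(\hat\beta_N=0)=\big[2\Phi\{\sqrt n\,T(1/n)\}-1\big]^m. \tag{6}$$

Table 1 evaluates the limit for Example 2.

**Table 1.** Limiting probability of deleting all $m$ null predictors, for any fixed $\theta$.

| | $w=4$ | $w=10$ | $w=30$ | $w\to\infty$ |
|---|---|---|---|---|
| $m=1$ | 0.843 | 0.926 | 0.947 | 0.954 |
| $m=7$ | 0.302 | 0.585 | 0.681 | 0.722 |
| $m=20$ | 0.033 | 0.217 | 0.334 | 0.394 |

For $w=30$ and these three values of $m$, Lee and Oh [12] report correct selection rates of 0.87, 0.70 and 0.29 in their Examples 4, 3 and 5. The comparison is informal, since their designs are correlated and $\theta$ is cross-validated. In contrast, the fixed penalty $-\log^2(1+1/t)$ has $\sqrt n\,T(1/n)\sim2\sqrt{\log n}$, so (6) tends to one for all $m\le n$.

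Tuning does not repair Example 2.

**Proposition 1.** *In the orthogonal normal model with fixed $d$ and $\beta^*$, choose $w\ge2$ and $\theta>0$ from the data by any rule. If $\sqrt n(\hat\beta_j-b_j)\to0$ in probability for some $j\in S$, then*

$$\limsup_nP(\hat\beta_N=0)\le\{2\Phi(2)-1\}^m.$$

**Proof.** Put $\lambda=\{2/(w\theta)\}^{1/2}$. By (5), $\lambda\le p'(t)\le\lambda+1/t$. The sequence $|\beta_j^{(k)}|$ is nonincreasing, and a positive limit satisfies

$$|b_j|-|\hat\beta_j|=p'(|\hat\beta_j|)/n\ge\lambda/n.$$

The hypothesis therefore gives $\lambda=o_p(\sqrt n)$. It follows that $\sqrt n\,T(1/n)\le2+\lambda/\sqrt n=2+o_p(1)$, and Lemma 1(a) applies. $\square$

## 4. Oracle property without tuning

### 4.1. The IWLS estimator

The first theorem is deterministic and is not confined to regression. Let $\ell:\mathbb R^d\to(-\infty,\infty]$ be any lower semicontinuous function that attains its minimum and is finite at $\beta^*$. Define

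$$W=\ell(\beta^*)-\min\ell,\qquad B=2\sum_{j\in S}\ \sup_{|\beta_j^*|/2\le t\le2|\beta_j^*|}c(t),\qquad \mathcal R=\{\beta:\ell(\beta)\le\ell(\beta^*)+B\},$$

$$\eta=\sup_{\beta\in\mathcal R}\max_{j\in S}|\beta_j/\beta_j^*-1|,\qquad r=\max_{j\in N}|\beta_j^{(0)}|.$$

Maxima over empty sets are zero.

**Theorem 1.** *Suppose that $\eta\le1/2$ and that $c(t)\ge8(W+B)$ for $0<t\le r$. Then $|\beta_j^{(k)}|\le2^{-k}r$ for all $j\in N$ and all $k$. The iterates are bounded, and every limit point satisfies*

$$\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta^*,\qquad \ell(\hat\beta)-\inf_{\beta_N=0}\ell(\beta)\le4\eta B.$$

**Proof.** Clearly $\beta^{(0)}\in\mathcal R$. If $\beta^{(k)}\in\mathcal R$, then $\eta\le1/2$ gives $q_k(\beta^*)\le B$. Comparison with $\beta^*$ in (3) yields

$$\ell(\beta^{(k+1)})+q_k(\beta^{(k+1)})\le\ell(\beta^*)+B.$$

By induction, using only $\eta\le1/2$,

$$\beta^{(k)}\in\mathcal R\quad\text{and}\quad q_k(\beta^{(k+1)})\le W+B\qquad\text{for all }k. \tag{7}$$

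If $j\in N$ and $0<|\beta_j^{(k)}|\le r$, the $j$th term of $q_k$ gives

$$\big(\beta_j^{(k+1)}/\beta_j^{(k)}\big)^2\le2(W+B)/c(|\beta_j^{(k)}|)\le1/4.$$

This proves the geometric decay. Boundedness and the signs follow from (7).

Now take $\gamma$ with $\gamma_N=0$ and $\ell(\gamma)\le\ell(\beta^*)$. Both $\gamma$ and $\beta^{(k+1)}$ lie in $\mathcal R$, so

$$\ell(\beta^{(k+1)})-\ell(\gamma)\le q_k(\gamma)-q_k(\beta^{(k+1)})\le\{(1+\eta)^2-(1-\eta)^2\}q_k(\beta^*)\le4\eta B.$$

Lower semicontinuity carries this bound to the limit points. $\square$

A contraction of the null coordinates also underlies the analysis of the broken adaptive ridge [4], where it is produced by a diverging tuning parameter. Here it is produced by the smallness of the estimates themselves.

**Corollary 1.** *(a) Let $d$ and $\beta^*$ be fixed, and suppose that*

*(A) $\ell(\beta^*)-\min\ell=O_p(1)$;*

*(B) for every $M>0$, $\sup\{\|\beta-\beta^*\|:\ell(\beta)\le\ell(\beta^*)+M\}\to0$ in probability.*

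*Then every fixed penalty with $c_0=\infty$ has the oracle property (4).*

*(b) Under (D) with $d=o(n)$, the fixed penalty $p(t)=-t^{-3}$ has the oracle property.*

**Proof.** In (a), $B$ is constant and $W=O_p(1)$, while $\eta$ and $r$ tend to zero in probability. Theorem 1 applies with probability tending to one.

In model (1), $2W$ is the squared length of the projection of $\varepsilon$ on the columns of $X$, and

$$\ell(\beta)\le\ell(\beta^*)+M\quad\Longrightarrow\quad\|X(\beta-\beta^*)\|\le\sqrt{2W}+\sqrt{2(W+M)}. \tag{8}$$

Thus in (b) we have $W=O_p(d)$, $\eta=O_p(\sqrt{d/n})$ and $r=O_p(\sqrt{\log n/n})$. Since $c(t)=3t^{-3}$, Theorem 1 applies again. $\square$

**Remark.** Conditions (A) and (B) involve no rate of convergence and no smoothness. They are unaffected by multiplying $\ell$ by a positive constant, so the error variance need not be known. By (8), they hold in (1) for white noise errors whenever the smallest eigenvalue of $X^TX$ diverges, however slowly and whatever the collinearity.

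They also hold when $\ell$ is convex and, for some invertible matrices $A_n\to0$, the process $\ell(\beta^*+A_nh)-\ell(\beta^*)$ converges in law, locally uniformly, to a finite process that diverges as $\|h\|\to\infty$. This is the usual situation in canonical generalized linear models, quantile regression and regression with unit roots. The same penalty serves in all these cases.

We turn to necessity.

**Theorem 2.** *Assume (D), with $d$ fixed and $X^TX/n$ convergent. Let $u$ be nondecreasing.*

*(a) The IWLS estimator has the oracle property if and only if $c_0=\infty$.*

*(b) If $m=1$, then*

$$\liminf_nP(\hat\beta_N=0)=2\Phi(2\sqrt{c_0})-1.$$

*This is a limit if $c(t)\to c_0$.*

**Proof.** With probability tending to one, $\eta\le1/2$ and (7) holds. As long as $\beta^{(k)}$ has no zero coordinate, the normal equations read

$$\beta^{(k+1)}=b-(X^TX)^{-1}g^{(k)},\qquad g_j^{(k)}=\beta_j^{(k+1)}/u(|\beta_j^{(k)}|). \tag{9}$$

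By (7), $|g_j^{(k)}|\le C$ for $j\in S$, uniformly in $k$ and $n$.

For (b), let $N=\{1\}$ and $v_n=[(X^TX)^{-1}]_{11}$. By (9), $t_k=|\beta_1^{(k)}|$ follows the recursion of Lemma 1, with $t_0=|b_1|$ and $|z_k-|b_1||\le C/n$. Since $b_1\sim N(0,v_n)$ and $nv_n$ has a positive limit,

$$P(\hat\beta_1=0)=2\Phi\{T(v_n)/\sqrt{v_n}\}-1+o(1).$$

Lemma 1(b) gives the result.

Sufficiency in (a) is Corollary 1. Suppose that $c_0<\infty$. Take $t_i\to0$ with $c(t_i)\le c_0+1$, and let $n=\lceil M/t_i^2\rceil$ for a large constant $M$. The event

$$2t_i\le|b_j|\le3t_i\quad\text{for all }j\in N$$

has a positive limiting probability. If $|\beta_j^{(k)}|\ge t_i$ for all $j\in N$, then $1/u(|\beta_j^{(k)}|)\le(c_0+1)n/M$ for these $j$. Hence (9) gives

$$\|\beta_N^{(k+1)}-b_N\|\le(C/M)\|\beta_N^{(k+1)}\|+C/n,$$

where $C$ does not depend on $M$. On the event above, the left side is therefore at most $t_i$ when $M$ and then $i$ are large. By induction every null coordinate stays at least $t_i$ in absolute value, so (4) fails. $\square$

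**Remark.** When $c_0\le1$, as for every proper marginal density, the value in (b) is at most $2\Phi(2)-1$. For Example 2 with one null predictor, IWLS is asymptotically a two-sided test with critical value $2\sqrt{1-2/w}$.

### 4.2. The posterior of the random effects

Let the $\beta_j$ be independent with a common fixed distribution $\Pi$. We assume that $\Pi$ consists of a possible atom at zero and an even density $f$ that is positive, continuous and nonincreasing on $(0,\infty)$. Every normal scale mixture other than the point mass at zero has this form. Put

$$F(t)=\Pi([-t,t]),\qquad L_n=\log(em_n),$$

$$\rho_n=\frac{m_n}{F(n^{-1/2})}\int_{|t|\le\sqrt{L_n/n}}\min(nt^2,1)\,\Pi(dt). \tag{10}$$

**Theorem 3.** *Under (D), the posterior has the oracle property if and only if $\rho_n\to0$.*

The criterion involves neither the design nor the nonzero coefficients. It determines how many null predictors a fixed distribution can accommodate.

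**Theorem 4.** *Assume (D), and consider distributions $\Pi$ of the above form.*

*(a) If $m$ is fixed, the posterior has the oracle property if and only if $F(t/2)/F(t)\to1$ as $t\downarrow0$.*

*(b) Let $m_n$ be nondecreasing. If some $\Pi$ without an atom gives the oracle property, then*

$$\sum_n\frac1{n\,m_n\log(eL_n)}=\infty. \tag{11}$$

*Conversely, if (11) holds and $m_n=O(n^\alpha)$ for some $\alpha<1/2$, then some normal scale mixture without an atom gives the oracle property.*

*(c) If an atom is allowed, some $\Pi$ gives the oracle property if and only if $m_n\sqrt{L_n}=o(\sqrt n)$.*

Both theorems are proved in the Appendix.

**Remark.** For the normal–gamma model with $w>2$, $F(t)$ is of order $t^{2/w}$. For the horseshoe it is of order $t\log(1/t)$. Both fail condition (a). A log-Cauchy distribution for $U_j$ gives $F(t)\sim\{2\pi\log(1/t)\}^{-1}$, which satisfies it. For this model the posterior has the oracle property in fixed dimension, while the IWLS estimator does not. Part (c) is a sharp form, in the present setting, of the $\sqrt n$ limit found in [10].

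### 4.3. An estimated dispersion parameter

In practice the common scale of the random effects is estimated. Let $\beta_j=\omega\zeta_j$, where the $\zeta_j$ are independent with even density $f=e^{-p}$. Suppose that, for some positive $\kappa$, $t_0$ and $t_1$,

$$c(t)\le1-\kappa\ \ (t\le t_0),\qquad c(t)\ge1+\kappa\ \ (t\ge t_1). \tag{12}$$

This holds for the normal–gamma density with any fixed shape, and for the horseshoe, Laplace, Student and generalized double Pareto densities. We allow two treatments of $\omega$.

1. It is replaced by a maximizer of the marginal likelihood over $(0,\infty)$. In this case put $\omega_0=1$.
2. It has a prior density $\pi$ such that $\omega\pi(\omega)$ is nondecreasing on some interval $(0,\omega_0]$. Half-Cauchy, gamma and inverse gamma priors qualify.

**Theorem 5.** *Assume (12), and use the normal likelihood with either treatment of $\omega$. Let $S$ and $N$ be nonempty, let $X_1$ be a column of $X_N$, and let $a_0>0$. Put $C_0=t_0^{-1}\max(1/\omega_0,\,t_1/a_0)$. For every $n$, $d$, $X$ and $y$, and for $C_0/\|X_1\|\le\delta\le1$,*

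$$P\Big(\|X_N\beta_N\|\le\delta,\ \|X_1\beta_1\|\le\delta,\ \min_{j\in S}|\beta_j|\ge a_0\ \Big|\ y\Big)\le4\delta^\kappa. \tag{13}$$

*In particular, under (D) the posterior does not have the oracle property, whatever the sequence $m_n$.*

**Proof.** Put $M=1/\delta$, $q(t)=tf(t)$ and $\omega_1=1/(t_0\|X_1\|)$. Since $d\log q/d\log t=1-c$, condition (12) gives

$$q(Mt)\ge M^\kappa q(t)\ \ (Mt\le t_0),\qquad q(t/M)\ge M^\kappa q(t)\ \ (t/M\ge t_1). \tag{14}$$

For a block $J$ of coordinates, write $v=X_J\beta_J$ and $z=y-X_{J^c}\beta_{J^c}$. In integrals over sets symmetric in $\beta_J$, the likelihood can be replaced by its average over $\pm\beta_J$, which is proportional to

$$e^{-\|z\|^2/2}\cosh(z^Tv)\,e^{-\|v\|^2/2}. \tag{15}$$

If $\|v\|\le\delta$, replacing $v$ by $Mv$ multiplies (15) by at least $e^{-1/2}$.

First suppose that $\omega\ge\omega_1$, and condition on $\omega$ and on all coefficients except $\beta_1$. On $\{\|X_1\beta_1\|\le\delta\}$ we have $M|\beta_1|/\omega\le t_0$. By (14) and (15), the map $\beta_1\mapsto M\beta_1$ multiplies the posterior mass of this set by at least $e^{-1/2}M^\kappa$. Its conditional probability is thus at most $\sqrt e\,\delta^\kappa$.

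Now suppose that $\omega<\omega_1$. The lower bound on $\delta$ gives $M\omega\le\omega_0$ and $a_0/(M\omega)\ge t_1$. Let $\mathcal L(\omega)$ be the marginal likelihood, and let $\mathcal L_0(\omega)$ be the contribution to it from

$$\{\|X_N\beta_N\|\le\delta,\ \min_{j\in S}|\beta_j|\ge a_0\}.$$

Replace $(\omega,\beta_N)$ by $(M\omega,M\beta_N)$ and keep $\beta_S$ fixed. The prior mass of the null coordinates is unchanged. Each $j\in S$ has prior density $q(|\beta_j|/\omega)/|\beta_j|$, which by (14) is multiplied by at least $M^\kappa$. With (15), this gives

$$\mathcal L(M\omega)\ge e^{-1/2}M^\kappa\mathcal L_0(\omega).$$

If $\omega$ maximizes $\mathcal L$, then $\mathcal L_0(\omega)/\mathcal L(\omega)\le\sqrt e\,\delta^\kappa$. Under a hyperprior we have $M\pi(M\omega)\ge\pi(\omega)$, so

$$\int_0^{\omega_1}\mathcal L_0\,\pi\,d\omega\le\sqrt e\,\delta^\kappa\int_0^\infty\mathcal L\,\pi\,d\omega.$$

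Adding the two cases proves (13).

Under (D), $\|X_1\|\to\infty$. An oracle posterior would make the left side of (13) tend to one for every fixed $\delta$, with $a_0=\min_{j\in S}|\beta_j^*|/2$. This is impossible when $4\delta^\kappa<1$. $\square$

**Remark.** In fixed dimension the negative results extend to the posterior mean $\bar\beta$, both for a fixed $\Pi$ and for a hyperprior. Put $\gamma=\sqrt n(\beta-\beta^*)$ and $\xi=X^T\varepsilon/\sqrt n$, and let $e_j$ be the $j$th unit vector. Convexity of the cumulant generating function gives

$$\log E(e^{\pm\gamma_j}\mid\xi)\le\pm E(\gamma_j\mid\xi\pm e_j).$$

The laws of $\xi\pm e_j$ are contiguous to that of $\xi$. Hence $\sqrt n\bar\beta_N=o_p(1)$ forces $E(\cosh\gamma_j\mid y)\to1$ for $j\in N$, and $\sqrt n(\bar\beta_S-\beta_S^*)=O_p(1)$ forces posterior tightness of $\gamma_S$. The necessity proofs for Theorem 4(a) and Theorem 5 use no more than this.

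## 5. Conclusion

A fixed unbounded penalty can give the oracle property. For IWLS the condition is $tp'(t)\to\infty$, and one such penalty serves in all fixed-dimensional models satisfying (A) and (B). It cannot be the negative logarithm of a proper density. A proper continuous random-effect distribution can succeed through its posterior, provided that its mass near zero varies slowly and the number of null predictors is at most about $\log n$. Estimating the dispersion parameter does not rescue the familiar families with fixed shape.

Our asymptotic statements are pointwise in the nonzero coefficients. The posterior results assume a known error variance, and the IWLS results require an informative unpenalized fit. We have not treated IWLS when $d>n$.

## Appendix. Proofs for the posterior distribution

Write $G=X^TX/n$, $L=L_n$ and $\gamma=\sqrt n(\beta-\beta^*)=(a,h)$, where $a$ is indexed by $S$ and $h$ by $N$. The likelihood ratio is

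$$\Lambda(a,h)=\exp(\gamma^T\xi-\gamma^TG\gamma/2),\qquad \xi=X^T\varepsilon/\sqrt n\sim N(0,G).$$

Let $\mu$ be the prior law of $a$ multiplied by $n^{s/2}/\prod_{j\in S}f(\beta_j^*)$. Let $\nu$ be the prior law of one $h_j$ divided by $F(n^{-1/2})$. The posterior is proportional to $\Lambda\,d\mu\,d\nu^m$, and

$$\nu([-1,1])=1,\qquad \rho_n=m\int_{|x|\le\sqrt L}\min(x^2,1)\,\nu(dx).$$

The density $g$ of $\nu$ is nonincreasing on $(0,\infty)$, so $\rho_n/m\ge2\sqrt L\,g(\sqrt L)/3$. Consequently

$$\nu(1<|x|\le R\sqrt L)\le3R\rho_n/m\qquad(R\ge1). \tag{16}$$

### Proof of Theorem 3: sufficiency

Suppose that $\rho_n\to0$. We use a truncated first moment. For a constant $A$, let

$$E=\{\sqrt n\|b_S-\beta_S^*\|_\infty\le A,\ \sqrt n\|b_N\|_\infty\le A\sqrt L\}.$$

Each $\sqrt n\,b_j$ is normal with variance at most $K$. Thus $P(E^c)\le2(s+1)e^{-A^2/(2K)}$ when $A^2\ge2K$, uniformly in $n$.

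Put $\psi(x)=\exp\{-(x-A)_+^2/(4K)\}$. The expectation of $1_E\Lambda(a,h)$ is the probability of $E$ under the parameter $(a,h)$. Normal tail bounds show that it is at most both $\psi(\|a\|_\infty)^2$ and $\psi(\|h\|_\infty/\sqrt L)^2$. Hence

$$\mathbb E\{1_E\Lambda(a,h)\}\le\psi(\|a\|_\infty)\,\psi(\|h\|_\infty/\sqrt L). \tag{17}$$

On $\{\|a\|_\infty\le\sqrt n\min_{j\in S}|\beta_j^*|/2\}$, the measure $\mu$ has a uniformly bounded density that tends to one pointwise. Its total mass is $O(n^{s/2})$. Therefore

$$\int\psi(\|a\|_\infty)^{1/2}d\mu=O(1),\qquad \int\psi(\|a\|_\infty)\,d|\mu-\mathrm{Leb}|\to0. \tag{18}$$

Put $\mathcal B=\{\|h\|\le\rho_n^{1/4}\}$. On the cube $[-1,1]^m$, $\nu^m$ is a probability measure under which $\|h\|^2$ has mean at most $\rho_n$. The part of the cube outside $\mathcal B$ thus has mass at most $\sqrt{\rho_n}$, and $\nu^m(\mathcal B)\to1$. Outside the cube, (16) gives

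$$\int_{\|h\|_\infty>1}\psi(\|h\|_\infty/\sqrt L)\,d\nu^m\le\sum_{R=1}^\infty\psi(R-1)(e^{3R\rho_n}-1)=O(\rho_n).$$

Together with (17) and (18), this shows that

$$\mathbb E\Big\{1_E\int_{h\notin\mathcal B}\Lambda\,d\mu\,d\nu^m\Big\}\to0.$$

For $h\in\mathcal B$, the $L_1$ distance between two normal densities and (17) give

$$\mathbb E\{1_E|\Lambda(a,h)-\Lambda(a,0)|\}\le\min\{\sqrt K\rho_n^{1/4},\,2\psi(\|a\|_\infty)\}.$$

The $\mu$-integral of this bound tends to zero by the first part of (18). The second part of (18), with (17), then allows $\mu$ to be replaced by Lebesgue measure.

Since $A$ is arbitrary, the unnormalized posterior is within $o_p(1)$ in total variation of

$$\Lambda(a,0)\,da\times1_{\mathcal B}(h)\,\nu^m(dh).$$

This measure has mass at least $(2\pi/K)^{s/2}\nu^m(\mathcal B)$. After normalization, its first factor corresponds to $N(\hat\beta_S^o,(X_S^TX_S)^{-1})$. Both parts of the oracle property follow. $\square$

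### Proof of Theorem 3: necessity

Suppose that the posterior has the oracle property, and denote posterior probability and expectation by $P_y$ and $E_y$. Write $\rho_n=m(\sigma^2+\tau)$, where

$$\sigma^2=\int_{|x|\le1}x^2\,\nu(dx),\qquad \tau=\nu(1<|x|\le\sqrt L).$$

Given the other coordinates, $h_j$ has a law proportional to

$$e^{xz_j-G_{jj}x^2/2}\nu(dx),\qquad z_j=\xi_j-\sum_{k\ne j}G_{jk}\gamma_k.$$

*Step 1: $m\sigma^2\to0$.* Both $x^2$ and $\cosh(xz_j)$ are nondecreasing in $|x|$. By the symmetry of $\nu$ and Chebyshev's association inequality,

$$E_y(h_j^2\,1\{|h_j|\le1\}\mid\gamma_{-j})\ge e^{-K/2}\sigma^2P_y(|h_j|\le1\mid\gamma_{-j}).$$

Multiply by $1\{\|h_{-j}\|\le1\}$, take expectations and sum over $j\in N$. We obtain

$$E_y(\|h\|^2\,1\{\|h\|^2\le2\})\ge e^{-K/2}m\sigma^2P_y(\|h\|\le1).$$

The left side tends to zero and the last probability tends to one, so $m\sigma^2\to0$.

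*Step 2: $m\tau\to0$.* Monotonicity of $g$ gives $\tau\le2\sqrt L\,g(1)\le3\sqrt L\sigma^2$. This settles subsequences on which $m$ is bounded, so we may assume that $m\to\infty$.

Let $\mathcal A=\{1<|x|\le\sqrt{L/(4K)}\}$ and $\tau'=\nu(\mathcal A)$. For large $m$, monotonicity gives $\tau'\ge\tau/(4\sqrt K)$. Define

$$J_j(z)=\int_{\mathcal A}e^{xz-G_{jj}x^2/2}\nu(dx),\qquad I_j(z)=\int_{|x|\le1}e^{xz-G_{jj}x^2/2}\nu(dx).$$

Let $\Omega=\{\|a\|\le M,\ \|h\|\le1\}$ for a constant $M$. The events $\{|h_j|>1,\ \|h_{-j}\|\le1\}$ are disjoint. Conditioning on $\gamma_{-j}$ in the $j$th event gives

$$P_y(\|h\|>1)\ge E_y\Big\{1_\Omega\sum_{j\in N}\frac{J_j(z_j)}{I_j(z_j)}\Big\}. \tag{19}$$

On $\Omega$ we have $\|z-\xi_N\|\le C_M=2K(M+1)$. With probability tending to one, it follows that $\max_j|z_j|\le\log m$ throughout $\Omega$. Since $\cosh(xz)-1\le x^2\cosh z$ for $|x|\le1$, we then have $I_j(z_j)\le1+m\sigma^2\le2$.

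Also $J_j(z_j)\ge J_j(\xi_j)(1-\sqrt L|z_j-\xi_j|)$. Hence, on $\Omega$,

$$\sum_jJ_j(z_j)\ge\sum_jJ_j(\xi_j)-C_M\sqrt L\Big\{\sum_jJ_j(\xi_j)^2\Big\}^{1/2}. \tag{20}$$

The normal moment generating function gives

$$\mathbb EJ_j(\xi_j)=\tau',\qquad \mathbb E\{J_j(\xi_j)J_k(\xi_k)\}=\iint_{\mathcal A^2}e^{xx'G_{jk}}\,d\nu\,d\nu.$$

On $\mathcal A^2$ we have $|xx'G_{jk}|\le L/4$. Thus the second moments are at most $\tau'^2(em)^{1/4}$, and the covariances are at most $\tau'^2L|G_{jk}|(em)^{1/4}$. Since $\sum_{j,k\in N}|G_{jk}|\le Km^{3/2}$, the right side of (20) equals $m\tau'\{1+o_p(1)\}$.

By (19), with probability tending to one,

$$P_y(\|h\|>1)\ge m\tau'P_y(\Omega)/4.$$

For large $M$ and $n$, the oracle property gives $P_y(\Omega)\ge1/2$ with probability at least $1/2$. The left side tends to zero in probability. Hence $m\tau'\to0$, and $\rho_n\to0$. $\square$

### Proof of Theorem 4

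(a) For fixed $m$ we have $m\sigma^2\le\rho_n\le m(1+3\sqrt L)\sigma^2$. Moreover, $\sigma^2\to0$ if and only if $F(\delta n^{-1/2})/F(n^{-1/2})\to1$ for every $\delta\in(0,1)$. Since $F$ is monotone, this is equivalent to the stated condition.

(b) *Necessity.* Put $D_n=\log(eL_n)$ and $H(x)=-\log F(e^{-x/2})$. The function $H$ is continuous and nondecreasing, and it is unbounded exactly when $\Pi$ has no atom. If $\rho_n\to0$, then (16) with $R=\sqrt e$ gives, for large $n$,

$$H(\log n)-H(\log n-D_n)\le1/m_n. \tag{21}$$

For large $x$, let $n_1$ be the first integer $n\ge e^x$ with $\log n\ge x+D_n$. It exists because $m_n\le n$. For $e^x\le n<n_1$, we have $x\in(\log n-D_n,\log n]$ and $1\le D_n\le D_{n_1}\le\log n_1-x$. Therefore

$$\sum_{n:\ x\in(\log n-D_n,\,\log n]}\frac1{nD_n}\ge\frac{\log n_1-\log\lceil e^x\rceil}{\log n_1-x}\ge\frac12.$$

Integrating against $dH(x)$ over $x\ge x_0$, for a large $x_0$, and using (21), we obtain

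$$H(\infty)-H(x_0)\le2\sum_n\frac1{nm_nD_n}.$$

If $\Pi$ has no atom, the series must diverge.

*Sufficiency.* For $x\ge0$, let $\lambda(x)=1/(m_nD_n)$ with $n=\lceil e^x\rceil$. This function is nonincreasing, and its integral diverges by (11). Fix $\delta\in(0,1)$ with $\delta<1-2\alpha$, and put

$$k(x)=\frac{\lambda(x/\delta)}{1+\int_0^{x/\delta}\lambda}.$$

Then $k$ decreases to zero, $\int_0^\infty k=\infty$, and $k_n=k(\delta\log n)$ satisfies $m_nD_nk_n\to0$.

Define a random variance $U\in(0,1]$ by

$$V(e^{-x})=P(U\le e^{-x})=\exp\Big(-\int_0^xk\Big),$$

and let $\Pi$ be the law of $\sqrt UZ$, with $Z$ an independent standard normal variable. This law has no atom. Also $F(n^{-1/2})\ge V(1/n)/2$ and $V(1/n)=n^{-o(1)}$.

Given $nU=v$, the integral in (10) is at most $\chi(v)=\min(v,1,\sqrt{L_n/v})$. For $x\ge\delta\log n$, the density of $-\log U$ at $x$ satisfies

$$k(x)V(e^{-x})\le k_nV(1/n)\max(1,v)^{k_n},\qquad v=ne^{-x}.$$

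For smaller $x$ we have $v>n^{1-\delta}$. Consequently

$$\rho_n\le2m_nk_n\int_0^\infty\chi(v)\max(1,v)^{k_n}\frac{dv}v+\frac{2m_n\sqrt{L_n}\,n^{-(1-\delta)/2}}{V(1/n)}.$$

For large $n$, the integral is at most $1+L_n^{k_n}\{\log L_n+(1/2-k_n)^{-1}\}=O(D_n)$. Both terms tend to zero, and Theorem 3 applies.

(c) Since $f\ge f(1)>0$ on $(0,1]$ and $F\le1$, we have $\rho_n\ge\frac23f(1)\,m_n\sqrt{L_n/n}$. For an equal mixture of the point mass at zero and $N(0,1)$, we have $\rho_n\le Cm_n\sqrt{L_n/n}$. Theorem 3 gives both directions. $\square$
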